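\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\mendth}{\hfill\ensuremath{\vartriangle}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Universal integral population control of reaction networks\\
with linear drift: a sharp logarithmic law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral control of a population average is considered for all stochastic reaction networks in which a weighted molecule count, with positive integer weights, obeys a linear drift inequality with a known rate $\gamma$. The kinetics are otherwise arbitrary, and the chemical master equation is treated exactly. It is shown that one fixed controller, which sets a production rate proportional to the logarithm of the integrated error, regulates every such network to every feasible reference, from every initial law with finite mean. It uses only $\gamma$, the weight of the actuated species and a bound on the constitutive production. When that weight is one, the growth $\theta\gamma\log I$ is admissible for every $\theta<2/3$, and for every $\theta<1$ if a bound on the size of the network is also known. Both constants are optimal among smooth concave actuation laws: faster growth produces permanent oscillations in bimolecular mass-action networks at arbitrarily small gains. In particular, there is a network with five species for which the usual linear integral controller has no gain bound that is uniform in the reference and the rate constants.
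\end{abstract}

\section{Introduction}

The average amount of a protein in a population of cells can be regulated by a computer that measures this average and sends the same signal to all the cells \cite{Milias,Uhlendorf}. When the propensities of the intracellular network are affine, the averages solve a closed linear system, and integral controllers can be designed and proved globally stabilizing by classical methods \cite{BK12,BK18}. As soon as two molecules react with each other, the moment equations do not close. The plant is then the whole chemical master equation.

Briat and Khammash \cite{BK13} studied this situation for a dimerization process; see also \cite{BK18}. Regarding the monomer variance as an external input, they obtained a local stability condition on the integral gain that involves neither the reference nor the binding rate. They suggested that a theory covering a wider class of networks, quadratic ones in particular, might exist. Low-gain integral control \cite{Davison,Desoer,Logemann,Simpson} does not supply such a theory, because its gain bounds depend on the plant, whereas the interest of \cite{BK13} lies in the uniformity. Antithetic control \cite{BGK} addresses a different setting, in which every cell carries its own controller.

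This paper gives such a theory and determines its limits. The only structural assumption is a linear drift inequality, of the kind used to prove ergodicity in \cite{BK13,GBK}. Under this assumption, we prove that uniformity in the reference and in the kinetics can be achieved for all networks at once, with global convergence for the exact master equation. The price is that the input must grow logarithmically, and not linearly, in the state of the integrator. For smooth concave actuation laws and an actuated species of unit weight, we prove that this price has to be paid and we find the exact constant in front of the logarithm. It is $2/3$ for the whole class and $1$ for networks of bounded size.

The constants have a simple explanation. A cell containing about $\lambda$ molecules forgets its past whenever it becomes empty. Whatever its chemistry, its memory therefore lasts at most about $\tau=e^{\lambda}$ lifetimes. In that time it cannot measure a production rate more accurately than about $\tau^{-1/2}$, as in the argument of Berg and Purcell \cite{Berg}, so its static gain is at most about $\tau^{1/2}$. An integrator is safe when the product of its own gain, the static gain and the lag is small. This allows a local gain $e^{-3\lambda/2}$, that is, $\lambda\approx\frac23\log I$. For networks of bounded size, the static gain is limited instead by the number of relevant states, as in \cite{OCinneide,Owen}, and $3/2$ becomes $1$. The main work is to turn these estimates into a global nonlinear result and to construct bimolecular networks that attain them. The outcome resembles the sharp logarithmic cooling schedule of simulated annealing \cite{Hajek}.

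\textit{Outline:} Section~\ref{sec:prob} formulates the problem, Section~\ref{sec:results} states the results and Section~\ref{sec:ex} applies them to examples. The proofs are in the Appendix.

\section{Problem statement}\label{sec:prob}

\subsection{General framework}

Consider species $S_1,\ldots,S_d$ with copy numbers $X(t)\in\mathbb{Z}_{\ge0}^d$. There are three kinds of reactions:
\begin{itemize}
\item the actuated production $\emptyset\to S_1$, at rate $u(t)\ge0$;
\item constitutive productions $\emptyset\to S_i$, at constant rates $b_i\ge0$;
\item finitely many internal reactions, with stoichiometry vectors $s_k$ and arbitrary propensities $w_k(x)\ge0$ that vanish when $x+s_k\notin\mathbb{Z}_{\ge0}^d$. These include the degradations.
\end{itemize}
The law $p_t$ of $X(t)$ solves the corresponding chemical master equation. The measured output is $y(t)=\E[h(X(t))]$, the average of a function $h$ over an infinite population of independent cells. Typically $h(x)=x_j$.

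\subsection{Networks with linear drift}

Fix a rate $\gamma>0$, an integer $\nu_1\ge1$ and a number $\lambda_0\ge0$.

\begin{hyp}\label{ass}
There is a vector $\nu$ of positive integers, with first entry $\nu_1$, such that $V(x):=\nu^Tx$ satisfies
\begin{equation}\label{eq:drift}
\sum_k w_k(x)\,\nu^Ts_k\le-\gamma V(x),\qquad \nu^Tb\le\gamma\lambda_0,\qquad 0\le h(x)\le V(x)
\end{equation}
for all $x$.\mendth
\end{hyp}

For a quadratic mass-action network, the first inequality holds if no bimolecular reaction increases $V$ and the drift matrix $M$ of the unimolecular reactions satisfies $\nu^TM\le-\gamma\nu^T$. The bimolecular rate constants are then unrestricted.

Let $\cC$ be the class of all networks and outputs satisfying Assumption~\ref{ass}. For an integer $D$, the subclass $\cC_D$ of networks of \emph{size at most $D$} is defined by the further conditions
\begin{equation}\label{eq:size}
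d\le D,\qquad \nu_i\le D,\qquad |\nu^Ts_k|\le D,\qquad \sum_k w_k(x)(\nu^Ts_k)^+\le D\gamma V(x).
\end{equation}

An \emph{actuation law} is a nondecreasing Lipschitz function $\varphi:\R\to[0,\infty)$ that vanishes on $(-\infty,0]$. Given a reference $\mu$ and a gain $k_c>0$, the controller is
\begin{equation}\label{eq:cl}
\dot I(t)=\mu-y(t),\qquad u(t)=\frac{\gamma}{\nu_1}\,\varphi(k_cI(t)).
\end{equation}
The ramp $\varphi(z)=z^+$ gives the controller of \cite{BK13}, up to a rescaling of the gain. An \emph{initial condition} consists of any $I(0)\in\R$ and any law $p_0$ with finite mean.

We show below that a constant input $u$ produces a unique stationary law $\pi_u$. Let $Y(u):=\pi_uh$ be the stationary output, which need not be monotone. The reference is called \emph{feasible} if
\begin{equation}\label{eq:feas}
Y(0)<\mu<\liminf_{z\to\infty}Y\big(\gamma\varphi(z)/\nu_1\big).
\end{equation}
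If $\varphi$ is unbounded, $Y(0)=0$ and $Y(u)\to\infty$, then every $\mu>0$ is feasible.

We say that $\varphi$ is \emph{universal} for a class if there is $k^*>0$ such that $y(t)\to\mu$ for every $k_c\in(0,k^*)$, every network in the class, every feasible reference and every initial condition.

\begin{problem}
Decide whether $\cC$ and $\cC_D$ admit unbounded universal actuation laws, and find how fast such laws can grow.
\end{problem}

\subsection{Main difficulties}

\begin{enumerate}
\item The higher moments respond to the input. They are inside the feedback loop and cannot be treated as external signals.
\item Ergodicity alone gives no bound on the relaxation time or on the static gain. Both must be estimated, on the correct exponential scale, without knowing the kinetics.
\item These estimates deteriorate as $u$ grows, and $u$ is not bounded in advance. There is thus no uniform time scale for the plant.
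\end{enumerate}

\section{Main results}\label{sec:results}

\subsection{Preliminaries}

In this subsection and in the Appendix, time is measured in units of $1/\gamma$. Thus $\gamma=1$, and $k_c$ stands for $k_c/\gamma$. Define the \emph{load} $\lambda$ and the time scale $\tau$ by
\begin{equation*}
\lambda:=\lambda_0+\nu_1u,\qquad \tau(\lambda):=2(\lambda+3)e^{\lambda}.
\end{equation*}
Let $\cM$ be the space of signed measures with finite norm $\|\sigma\|:=\sum_x|\sigma(x)|(1+V(x))$, and let $\cM_0$ be its subspace of measures of total mass zero. We write $P_{s,t}$ for the transition kernel under a given continuous input.

\begin{proposition}\label{prop:mix}
For every network in $\cC$, the process is nonexplosive, and the closed loop has a unique global solution from every initial condition. If $\lambda(r)\le\Lambda$ for $r\in[s,t]$, then
\begin{equation}\label{eq:mix}
\|\sigma P_{s,t}\|\le e\,(1+\Lambda)\,e^{-(t-s)/\tau(\Lambda)}\,\|\sigma\|\qquad\text{for all }\sigma\in\cM_0.
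\end{equation}
For constant $u$ there is a unique stationary law $\pi_u$, and $\pi_uV\le\lambda$.\mendth
\end{proposition}
\begin{proof} See Appendix~\ref{ap:mix}. \end{proof}

\begin{proposition}\label{prop:sens}
For every network in $\cC$, the map $u\mapsto\pi_u\in\cM$ is real analytic on $[0,\infty)$. With $\partial_\lambda:=\nu_1^{-1}\partial_u$, we have
\begin{align}
\|\partial_\lambda\pi_u\|&\le C(\lambda+3)^2e^{\lambda/2}&&\text{on }\cC,\label{eq:sens1}\\
\|\partial_\lambda\pi_u\|&\le C_D(\lambda+3)^{D+1}&&\text{on }\cC_D,\label{eq:sens2}
\end{align}
where $C$ depends only on $\lambda_0$, and $C_D$ only on $\lambda_0$ and $D$.\mendth
\end{proposition}
\begin{proof} See Appendix~\ref{ap:sens}. \end{proof}

In particular, continuity of the stationary output in the input, which is assumed in \cite{BK13}, holds throughout $\cC$.

\subsection{Universal regulation result}

\begin{theorem}[Universal regulation]\label{th:main}
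Let $\theta>0$, and let $\varphi$ be an actuation law such that $e^{\varphi/\theta}$ is Lipschitz with constant $A$. The main example, with $A=1$, is
\begin{equation}\label{eq:log}
\varphi(z)=\theta\log(1+z^+).
\end{equation}
\begin{enumerate}
\item If $\theta<2/3$, then $\varphi$ is universal for $\cC$ with $k^*=c\gamma/A$, where $c>0$ depends only on $\theta$ and $\lambda_0$.
\item If $\theta<1$, then $\varphi$ is universal for every $\cC_D$ with $k^*=c\gamma/A$, where $c>0$ depends only on $\theta$, $\lambda_0$ and $D$.
\end{enumerate}
In both cases, for $k_c<k^*$, every feasible $\mu$ and every initial condition, $I$ is bounded, $y-\mu$ is square integrable, $u(t)$ converges to some $u^*$ with $Y(u^*)=\mu$, and $\|p_t-\pi_{u^*}\|\to0$.\mendth
\end{theorem}
\begin{proof} See Appendix~\ref{ap:main}. \end{proof}

In case (a), the controller does not depend on the number of species, on the reactions, on the form of the propensities or on the reference.

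\subsection{Optimality result}

The smallest counterexample below is the mass-action network
\begin{equation}\label{eq:five}
\emptyset\xrightarrow{\,u\,}S_1\to Z_0\to Z_1\to Z_2\to Z_3,\qquad S_1+Z_q\to2Z_q\quad(q=0,\ldots,3),
\end{equation}
in which all five species are degraded at rate $\gamma$ and $h$ is the copy number of $Z_3$. With unit weights, it belongs to $\cC_5$ for all values of the other rate constants.

\begin{theorem}[Optimality of both constants]\label{th:opt}
Let $\nu_1=1$. Let $\varphi$ be an actuation law that is concave and continuously differentiable on $[0,\infty)$, and set $\Theta:=\limsup_{z\to\infty}\varphi(z)/\log z\in[0,\infty]$. Let $k^*>0$ be arbitrary.
\begin{enumerate}
\item If $\Theta>2/3$, there are a gain $k_c<k^*$, a bimolecular mass-action network in $\cC$ whose output is the total count of a set of species, a feasible reference $\mu$ and a closed-loop solution such that
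\begin{equation*}
\liminf_{t\to\infty}y(t)\le0.1\,\mu,\qquad \limsup_{t\to\infty}y(t)\ge1.9\,\mu.
\end{equation*}
\item If $\Theta>1$, there are a gain $k_c<k^*$, rate constants for the network \eqref{eq:five}, a feasible reference and a closed-loop solution whose output is periodic and nonconstant.\mendth
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{ap:opt}. \end{proof}

Thus, for $\nu_1=1$, the supremum of $\Theta$ over smooth concave universal laws is exactly $2/3$ for $\cC$, and exactly $1$ for every $\cC_D$ with $D\ge5$. The ramp has $\Theta=\infty$. A gain bound of the type proposed in \cite{BK13} for dimerization therefore cannot hold for all quadratic networks with linear drift: it already fails for \eqref{eq:five}.

\subsection{Additional remarks}

\begin{remark}
Theorem~\ref{th:main} also covers the saturated ramp $\varphi(z)=\min\{z^+,L\}$, for which $A=e^{L/\theta}/\theta$. A linear integrator with bounded actuation is therefore universal, with a gain bound that is exponentially small in $L$.\mendth
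\end{remark}

\begin{remark}
Universality is slow. Under \eqref{eq:log} with $I(0)=0$, we have $\nu_1u(t)\le\theta\gamma\log(1+k_c\mu t)$, so the rise time is exponential in the required load. Theorem~\ref{th:opt} shows that, within the controllers it covers, this can be avoided only by using more information on the network. The constants $c$ have not been optimized, and the law \eqref{eq:log} at the borderline values $\theta=2/3$ and $\theta=1$ is not settled here. Assumption~\ref{ass} excludes conserved quantities, such as the total count of a promoter with several states.\mendth
\end{remark}

\section{Examples}\label{sec:ex}

Consider first gene expression with reversible dimerization,
\begin{equation*}
\emptyset\xrightarrow{\,u\,}S_1,\qquad S_1\xrightarrow{\,k_p\,}S_1+S_2,\qquad 2S_2\ \underset{k_-}{\overset{k_+}{\rightleftharpoons}}\ S_3,\qquad S_i\xrightarrow{\,\gamma_i\,}\emptyset,
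\end{equation*}
with $k_p,k_+>0$, $k_-\ge0$ and output $h(x)=x_3$. Suppose that $\gamma_i\ge2\gamma$ and $k_p\le n\gamma$ for an integer $n\ge3$. With $\nu=(n,1,2)$ and $\lambda_0=0$, the network belongs to $\cC_n$. Clearly $Y(0)=0$. The stationary moments are finite by \eqref{eq:expmom} below, and they satisfy
\begin{equation*}
\frac{k_pu}{\gamma_1}=\gamma_2\E[X_2]+2\gamma_3Y(u),\qquad \frac{k_+}{2}\E[X_2(X_2-1)]=(k_-+\gamma_3)Y(u).
\end{equation*}
As in \cite{BK13}, Jensen's inequality then forces $Y(u)\to\infty$. Hence the controller $u=\frac{\theta\gamma}{n}\log(1+k_cI^+)$, with $\theta<1$ and one sufficiently small gain, drives the mean dimer count to every $\mu>0$. This holds from every initial condition and for all such rate constants.

Consider next any assembly network. Its species are complexes, the complex $S_i$ contains $\nu_i$ subunits, and only the monomer $S_1$ is produced. Complexes bind, split, exchange subunits and change conformation with arbitrary kinetics, and each is removed at a rate of at least $\gamma$. Assumption~\ref{ass} holds with $\nu_1=1$ and $\lambda_0=0$. There is therefore an absolute constant $c_0>0$ such that
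\begin{equation*}
u=\tfrac{\gamma}{2}\log(1+c_0\gamma I^+)
\end{equation*}
regulates the mean count of any complex, in any such network, to any feasible reference. The network of \cite{BK13} is the case of one monomer and one dimer.

\section{Conclusion}

A linear drift inequality is enough for global integral control of a population average, without moment closure and without further knowledge of the kinetics. The uniformity observed in \cite{BK13} extends to all networks of this class once the linear actuation law is replaced by a logarithmic one. For smooth concave laws and an actuated species of unit weight, the best constant is $2/3$ in general and $1$ for networks of size at most $D\ge5$. It remains to characterize the networks for which the linear law is itself uniformly stabilizing.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

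\subsection{Proof of Proposition~\ref{prop:mix}}\label{ap:mix}

\textbf{Step 1: well-posedness.} Let $\mathcal{L}_r$ be the generator at time $r$. By \eqref{eq:drift}, $\mathcal{L}_rV\le\lambda(r)-V$. Apply Dynkin's formula to $e^rV(X(r))$, stopped on leaving finite sets, and then Fatou's lemma. This gives nonexplosion and
\begin{equation}\label{eq:mean}
P_{s,t}V\le e^{-(t-s)}V+\int_s^te^{-(t-r)}\lambda(r)\dd r.
\end{equation}
For $u=0$, the semigroup is bounded on $\cM$ by \eqref{eq:mean}. It is strongly continuous because $P_{0,t}(x,x)\to1$ and $P_{0,t}V\le V+\lambda_0t$. The input adds to its generator the bounded operator $u\Gamma$, where $\delta_x\Gamma:=\delta_{x+e_1}-\delta_x$.

The closed loop is thus a semilinear equation on $\cM\times\R$ with a locally Lipschitz nonlinearity, and it has a unique local mild solution. Since $\dot I\le\mu$, the input is bounded on bounded time intervals. By \eqref{eq:mean}, so are $\|p_t\|$ and $|I|$. The solution is therefore global.

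\textbf{Step 2: the empty state.} For $0<q<1$ and every integer $n$, convexity gives $q^n-1\ge-n(1/q-1)$, since equality holds at $n=0$ and $n=-1$. We use this for the internal reactions. For the productions we use $q^{\nu_i}-1\ge-\nu_i(1-q)$. With \eqref{eq:drift}, this yields
\begin{equation*}
\mathcal{L}_rq^V\ge q^V\big[(1/q-1)V-(1-q)\lambda(r)\big].
\end{equation*}
Take $q(r)=1-e^{-(t-r)}$, so that $\partial_rq^V=-(1/q-1)Vq^V$. Then
$(\partial_r+\mathcal{L}_r)q^V\ge-\Lambda e^{-(t-r)}q^V$ on $[s,t)$.
Hence $q(r)^{V(X(r))}\exp(\Lambda e^{-(t-r)})$ is a bounded submartingale. Letting $r\uparrow t$, we get
\begin{equation}\label{eq:empty}
P_{s,t}(x,0)\ge e^{-\Lambda}\big(1-e^{-(t-s)}\big)^{V(x)}\ge e^{-\Lambda}\big(1-e^{-(t-s)}V(x)\big).
\end{equation}

\textbf{Step 3: contraction.} We use the weighted norms of Hairer and Mattingly \cite{Hairer}. Put
\begin{equation*}
a=e^{-\Lambda},\qquad t_1=\Lambda+3,\qquad \beta=\frac{a}{2\Lambda+2},\qquad \|\sigma\|_\beta=\sum_x|\sigma(x)|(1+\beta V(x))\le\|\sigma\|.
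\end{equation*}
Let $P$ be the kernel of a subinterval of length $t_1$. By \eqref{eq:mean} and \eqref{eq:empty},
\begin{align*}
\|P(x,\cdot)-a\delta_0\|_\beta&\le1-a+2ae^{-t_1}V(x)+\beta\big(e^{-t_1}V(x)+\Lambda\big)\\
&\le1-a/2+(4\Lambda+5)e^{-t_1}\beta V(x)\le(1-a/2)(1+\beta V(x)),
\end{align*}
because $(4\Lambda+5)e^{-t_1}\le5e^{-3}<1/2$. Thus $\|\sigma P\|_\beta\le(1-a/2)\|\sigma\|_\beta$ on $\cM_0$. The kernel $P'$ of a subinterval of length at least $t_1$ satisfies
\begin{equation*}
P'(1+V)\le1+\Lambda+e^{-t_1}V\le(1+\Lambda)(1+\beta V),
\end{equation*}
so that $\|\sigma P'\|\le(1+\Lambda)\|\sigma\|_\beta$.

If $t-s\ge t_1$, split $[s,t]$ into $\lfloor(t-s)/t_1\rfloor-1$ intervals of length $t_1$ and one final interval. Since $2t_1/a=\tau(\Lambda)$, this gives \eqref{eq:mix}. If $t-s<t_1$, then \eqref{eq:mix} follows directly from \eqref{eq:mean}.

For constant $u$, the contraction principle gives a stationary law $\pi_u\in\cM$ that attracts every $\delta_x$. It is therefore the only stationary law, and \eqref{eq:mean} gives $\pi_uV\le\lambda$.\qed

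\subsection{Proof of Proposition~\ref{prop:sens}}\label{ap:sens}

\textbf{Step 1: analyticity.} Let $P^u_t$ be the semigroup for the constant input $u$. Fix $u$ and set $T=(\lambda+3)\tau(\lambda)$. By \eqref{eq:mix}, $P_T^u$ has norm at most $e^{-2}$ on $\cM_0$. As $\Gamma$ is bounded, $v\mapsto P^v_T$ is entire. For $v$ near $u$ we have
\begin{equation*}
\pi_v=\pi_u+\pi_u(P_T^v-P_T^u)(1-P_T^v)^{-1},
\end{equation*}
where the inverse is taken on $\cM_0$. This proves analyticity. It also gives the classical perturbation formula (compare \cite{Schweitzer})
\begin{equation}\label{eq:der}
\partial_u\pi_u=\pi_u(\partial_uP_T^u)(1-P_T^u)^{-1}=\pi_u\Gamma\mathcal{R},\qquad \mathcal{R}:=\int_0^\infty P^u_t\dd t\quad\text{on }\cM_0.
\end{equation}

\textbf{Step 2: proof of \eqref{eq:sens1}.} By continuity we may take $u>0$. Start the process from $\pi_u$, and let $t_1,\ldots,t_n$ be the times of the actuated productions in $[0,T]$. They form a Poisson process of rate $u$. For a fixed initial law, the conditional law of $X(T)$ given these times does not depend on that rate. Applying \eqref{eq:mean} between consecutive times, we get
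\begin{equation*}
\E[1+V(X(T))\mid t_1,\ldots,t_n]\le F:=1+\lambda+\nu_1\sum_ie^{-(T-t_i)}.
\end{equation*}
Here $\E F\le1+2\lambda$ and $\operatorname{Var}F\le\nu_1^2u/2$.

Differentiating the Poisson likelihood ratio \cite{Glynn} gives, for $|f|\le1+V$,
\begin{equation*}
|\pi_u(\partial_\lambda P_T^u)f|=\frac{|\E[f(X(T))(n-uT)]|}{\nu_1u}\le\frac{\E[F\,|n-uT|]}{\nu_1u}\le(1+2\lambda)\frac{\E|n-uT|}{\nu_1u}+\sqrt T.
\end{equation*}
If $\nu_1u\ge1$, the last fraction is at most $\sqrt T$. Otherwise it is at most $2T$, and $T$ is bounded in terms of $\lambda_0$. Since $\sqrt T=\sqrt2(\lambda+3)e^{\lambda/2}$ and $(1-P_T^u)^{-1}$ has norm at most $2$, \eqref{eq:sens1} follows from \eqref{eq:der}.

\textbf{Step 3: proof of \eqref{eq:sens2}.} For $u\le1$ the load is at most $\lambda_0+D$, and Step 2 applies. Let $u\ge1$ and write $\pi=\pi_u$. Constants may now depend on $D$.

Bound $e^{cn}-1$ by $cne^{cD}$ for $0\le n\le D$, and by $cne^{-cD}$ for $-D\le n\le0$. With \eqref{eq:drift} and \eqref{eq:size}, this gives $\mathcal{L}e^{cV}\le ce^{cV}(2\lambda-V/2)$ for a small $c=c(D)>0$. Hence
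$\mathcal{L}e^{cV}\le-ce^{cV}+c(2\lambda+1)e^{c(4\lambda+2)}$.
Starting the process from $0$ and using Fatou's lemma, we obtain
\begin{equation}\label{eq:expmom}
\pi e^{cV}\le(2\lambda+1)e^{c(4\lambda+2)}.
\end{equation}

By \eqref{eq:der}, $\partial_u\pi=\sum_x\pi(x)(\delta_{x+e_1}-\delta_x)\mathcal{R}$. Fix $x$ with $\pi(x)>0$. Let $\eta(z)$ be the expected time spent at $z$, starting from $x+e_1$, before reaching $x$, and let $|\eta|=\sum_z\eta(z)$. The representation of $\pi$ by excursions from $x$ gives $0\le u\pi(x)\eta\le\pi$. The strong Markov property at the hitting time of $x$, together with $P_t^u(x,z)\to\pi(z)$, gives
\begin{equation*}
(\delta_{x+e_1}-\delta_x)\mathcal{R}=\eta-|\eta|\pi .
\end{equation*}
Both $u\pi(x)\eta$ and $u\pi(x)|\eta|\pi$ lie between $0$ and $\pi$. Each term of the sum therefore has norm at most $\|\pi\|/u\le1+\lambda$.

We use this bound for the at most $(L+1)^D$ states with $V(x)\le L$. By \eqref{eq:mix}, the other states contribute at most
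\begin{equation*}
e(1+\lambda)\tau(\lambda)\sum_{V(x)>L}\pi(x)\big(2+D+2V(x)\big).
\end{equation*}
By \eqref{eq:expmom}, this is at most $1$ when $L$ is a large enough multiple of $\lambda+3$. This proves \eqref{eq:sens2}.\qed

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

Constants $C$ depend only on $\theta$ and $\lambda_0$, and also on $D$ in case (b). Along a solution, $\lambda(t)=\lambda_0+\varphi(k_cI(t))$. Hence, almost everywhere,
\begin{equation*}
\dot\lambda=g\dot I,\qquad 0\le g\le\varepsilon e^{-\lambda/\theta},\qquad \varepsilon:=\theta Ak_ce^{\lambda_0/\theta}.
\end{equation*}
We have $1/\theta>3/2$ in case (a) and $1/\theta>1$ in case (b). In both cases, Proposition~\ref{prop:sens} gives
\begin{equation}\label{eq:small}
g\,\|\partial_\lambda\pi_u\|\le\frac{C\varepsilon}{(\lambda+3)\tau(\lambda)}.
\end{equation}
We prove the conclusions when $\varepsilon$ is smaller than a constant with the same dependence as $C$.

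\textbf{Step 1: removing the dependence on $\mu$ and on the initial condition.} Let $\dot m=\lambda-m$ with $m(0)=p_0V$, so that $0\le y\le m$. For small $\varepsilon$ we have $g\le1/4$ and $g\lambda\le1/4$. The difference $z=m-\lambda$ then satisfies
\begin{equation*}
\dot z=-z-g(\mu-y)\le-z+g(\lambda+z)\le-1/2\qquad\text{whenever }z\ge1 .
\end{equation*}
Thus $y\le\lambda+1$ after a finite time. From then on, $\dot I\ge1$ whenever $\lambda\le\mu-2$.

Since $Y(u)\le\lambda$, feasibility implies that the set of values of $I$ with $\lambda\le\mu-2$ is either empty or a half-line $(-\infty,I_1]$. The solution leaves it in finite time and does not return. There is therefore $t_0$ such that $|\dot I|\le\lambda+2$ for $t\ge t_0$.

Fix $a=(1+1/\theta)/2\in(1,1/\theta)$ and write $\tau_t=\tau(\lambda(t))$. For $t\ge t_0$ and small $\varepsilon$,
\begin{equation}\label{eq:slow}
\Big|\frac{\mathrm{d}}{\mathrm{d}t}\tau_t^a\Big|\le2a\,\tau_t^a\,\varepsilon e^{-\lambda/\theta}(\lambda+2)\le C\varepsilon\le1.
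\end{equation}

\textbf{Step 2: distance to the frozen equilibrium.} The input is locally Lipschitz. Duhamel's formula therefore gives $\pi_{u(s)}P_{s,s+\delta}=\pi_{u(s)}+O(\delta^2)$, locally uniformly in $s$. Telescoping $\pi_{u(s)}P_{s,t}$ over $s\in[t_0,t]$, we get
\begin{equation}\label{eq:tele}
p_t-\pi_{u(t)}=(p_{t_0}-\pi_{u(t_0)})P_{t_0,t}-\int_{t_0}^t\dot\lambda(s)\,(\partial_\lambda\pi_{u(s)})P_{s,t}\dd s.
\end{equation}

For $t_0\le s\le t$, put $\Lambda=\max_{[s,t]}\lambda$, $\bar\tau=\tau(\Lambda)$ and $\xi=(t-s)/\bar\tau$. For $r\in\{s,t\}$, put $R_r=\bar\tau/\tau_r\ge1$. By \eqref{eq:slow} and $\tau_r\ge1$,
\begin{equation*}
R_r^a\le1+\frac{t-s}{\tau_r}=1+\xi R_r\le(1+\xi)R_r.
\end{equation*}
With $n=1/(a-1)$, it follows that
\begin{equation}\label{eq:ratio}
R_r\le(1+\xi)^n,\qquad 1+\frac{t-s}{\tau_r}\le(1+\xi)^{n+1}.
\end{equation}
Moreover $1+\Lambda\le(\lambda(s)+3)R_s$.

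Let $\rho(t):=\|p_t-\pi_{u(t)}\|$. Inserting \eqref{eq:mix} and \eqref{eq:small} in \eqref{eq:tele} gives
\begin{equation}\label{eq:rho}
\rho(t)\le\rho_0(t)+\int_{t_0}^tK(t,s)\,|\dot I(s)|\dd s,\qquad K(t,s):=\frac{C\varepsilon R_s^2e^{-\xi}}{\bar\tau},
\end{equation}
where $\rho_0(t)$ is the norm of the first term on the right of \eqref{eq:tele}. By \eqref{eq:mix} and \eqref{eq:ratio}, $\rho_0(t)=O(t^{-2})$, and
\begin{equation}\label{eq:kernel}
K(t,s)\le\frac{C\varepsilon}{\tau_r}\Big(1+\frac{t-s}{\tau_r}\Big)^{-2}\qquad\text{for both }r=s\text{ and }r=t.
\end{equation}
The integral of $K$ in either variable is thus at most $C\varepsilon$, which we make at most $1/2$. By Schur's test, in $L^2(t_0,T)$ and for every $T$,
\begin{equation}\label{eq:L2}
\|\rho\|_2\le\|\rho_0\|_2+\tfrac12\|\dot I\|_2.
\end{equation}

\textbf{Step 3: convergence.} We use a Lur'e--Popov potential,
\begin{equation*}
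\Psi(I):=\int_0^I\big[\mu-Y(\varphi(k_cj)/\nu_1)\big]\dd j.
\end{equation*}
By \eqref{eq:feas}, $\Psi(I)\to-\infty$ as $|I|\to\infty$. Since $0\le h\le V$, we have $|\dot I-\Psi'(I)|=|y-Y(u)|\le\rho$. Multiply by $\dot I$, integrate over $[t_0,T]$ and use \eqref{eq:L2}. This gives
\begin{equation*}
\tfrac14\|\dot I\|_2^2\le\Psi(I(T))-\Psi(I(t_0))+\|\rho_0\|_2^2.
\end{equation*}
Therefore $I$ is bounded and $\dot I=\mu-y$ is square integrable.

The load is now bounded, so \eqref{eq:kernel} bounds $K$ by a multiple of $(1+t-s)^{-2}$. Then \eqref{eq:rho} gives $\rho(t)\to0$. The function $\mu-Y(u(t))$ is square integrable and uniformly continuous, so it tends to zero. Hence $y(t)\to\mu$.

Finally, $Y-\mu$ is analytic and does not vanish at $0$, so it has finitely many zeros in any bounded interval. The continuous bounded function $u(t)$ must converge to one of them, say $u^*$. Then $p_t\to\pi_{u^*}$ in $\cM$.\qed

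\subsection{Proof of Theorem~\ref{th:opt}}\label{ap:opt}

\paragraph{Networks with inherited labels.}
Let $Q$ be a finite set of labels, with a blank label $o$, a subset $Q_1$ and two maps $f_0,f_1:Q\to Q$. The species are $S_1$ and $Z_q$, $q\in Q$. All have unit weight and are degraded at unit rate. Besides the actuated production, the reactions are
\begin{equation*}
S_1\xrightarrow{\sqrt B}Z_o,\qquad S_1+Z_q\xrightarrow{\,B\,}2Z_q,\qquad Z_q\xrightarrow{\,\kappa\,}Z_{f_0(q)},\qquad Z_q+W\xrightarrow{\,\alpha\,}Z_{f_1(q)}+W .
\end{equation*}
Here $W$ ranges over all the species, and $\alpha$ is a rate per ordered pair of distinct molecules. The output $h$ counts the molecules with a label in $Q_1$. These networks belong to $\cC$.

The total count $N=V(X)$ is a birth--death process with birth rate $u$ and death rate $N$. Each labelled molecule receives \emph{ticks} of type $0$ at rate $\kappa$ and of type $1$ at rate $\alpha(N-1)$. A tick of type $i$ applies $f_i$ to its label.

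For a bounded continuous input defined on $\R$, we run the network from time $-\infty$. That is, $p_t=\lim_{s\to-\infty}\delta_0P_{s,t}$, which exists by \eqref{eq:mix}. Then $N(t)$ is Poisson with mean $\int_{-\infty}^te^{-(t-r)}u(r)\dd r$, and a periodic input gives a periodic law. By \eqref{eq:mix} and Duhamel's formula, if uniformly bounded inputs converge locally uniformly, so do the outputs.

We compare $y$ with an ideal output. Given the path of $N$, draw a single sequence of Poisson ticks, with rates $\kappa$ and $\alpha(N-1)^+$. Let $q_t$ be the label obtained from $o$ by applying the ticks that occurred since the last jump of $N$ from $0$ to $1$. Set
\begin{equation*}
\hat y(t):=\E\big[N(t)\,\mathbf{1}\{q_t\in Q_1\}\big].
\end{equation*}

\begin{lemma}\label{lem:ideal}
Fix $\bar u$ and all the data of the network except $B$. As $B\to\infty$, $y(t)-\hat y(t)\to0$, uniformly in $t$ and in the continuous inputs $u:\R\to[0,\bar u]$.\mendth
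\end{lemma}
\begin{proof}
Let $\epsilon>0$. By comparison with the constant input $\bar u$, there is $L$ such that $N$ vanishes somewhere in $[t-L,t]$ with probability at least $1-\epsilon$. As $B\to\infty$, the following hold on $[t-L,t]$ with probability tending to one, uniformly:
\begin{itemize}
\item The jumps of $N$ are more than $B^{-1/4}$ apart from each other and from $t$. Indeed, the expected number of violations is $O(B^{-1/4})$.
\item Every new molecule is labelled within time $B^{-1/4}$. This fails with probability at most $\exp(-B^{1/4})$ per birth.
\item It is labelled by copying whenever a labelled molecule is present. This fails with probability at most $B^{-1/2}$ per birth.
\end{itemize}
Suppose that these events occur and that $N$ vanishes somewhere in $[t-L,t]$. Then every molecule present at time $t$ descends, through successive copies, from the one born at the last jump of $N$ from $0$ to $1$. That molecule received the blank label.

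The history of births, deaths and labelling events does not depend on the values of the labels or on the ticks. Given this history, the ticks along each line of descent are Poisson with rates $\kappa$ and $\alpha(N-1)$. Each label at time $t$ therefore has the conditional law of $q_t$, up to an error $\kappa B^{-1/4}$ due to the delay in the first labelling. Since $N(t)$ has a uniformly bounded second moment, the exceptional events contribute $O(\sqrt\epsilon)+o(1)$ to $|y-\hat y|$.
\end{proof}

We use two such networks.
\begin{itemize}
\item The \emph{register} has $Q=\{0,1\}^{2\ell}$, blank label $(0,\ldots,0)$ and $\alpha>0$, where $\ell$ is a multiple of $10$. The map $f_i$ appends the bit $i$ and deletes the oldest bit. A label belongs to $Q_1$ if the ones are a strict majority among its oldest $\ell/10$ bits.
\item The \emph{timer} is the network \eqref{eq:five}. It has $Q=\{0,1,2,3\}$, $o=0$, $f_0(q)=\min\{q+1,3\}$, $\alpha=0$ and $Q_1=\{3\}$.
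\end{itemize}

For both networks and any fixed positive $B,\kappa$, every $\mu>0$ is feasible. Indeed $Y(0)=0$. At stationarity, the number of molecules present throughout $[t-1,t]$ is Poisson with mean $u/e$. Condition on the births and deaths, and suppose that there are at least two such molecules. With a probability bounded below independently of $u$, each of them is labelled by time $t-1/2$ and then receives three ticks (timer), or at least $2\ell$ ticks of type $1$ and none of type $0$ (register). Its label is then in $Q_1$. Hence $Y(u)\to\infty$.

In both parts of the theorem, we fix $\theta<\Theta$ above the relevant threshold. The function $\varphi(z)-\theta\log z$ is unbounded above on $[1,\infty)$. Considering the first time it reaches a high level, we find arbitrarily large $z_1$ such that
\begin{equation}\label{eq:z1}
\varphi(z_1)\ge\theta\log z_1,\qquad z_1\varphi'(z_1)\ge\theta.
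\end{equation}
Limits below are taken along these points, and $\lambda$ now denotes a constant operating level.

\paragraph{Proof of (a).}
\textbf{Step 1: parameters.} Here $\theta>2/3$. Put $\Delta=z_1^{2/3}$ and $z_0=z_1-\Delta/20$. Define $\lambda$ and $\delta$ by $\lambda(1\pm\delta)=\varphi(z_0\pm\Delta/20)$, and let $U=\varphi([z_0-2\Delta,z_0+2\Delta])$.

Since $\varphi$ is concave, $\varphi(0)=0$ and $\Delta/z_1\to0$, all the values in $U$ are $\lambda(1+o(1))$. Concavity and \eqref{eq:z1} also give
\begin{equation*}
2\delta\lambda\ge\frac{\theta}{10}\Delta^{-1/2},\qquad \Delta\le\exp\Big[\Big(\frac2{3\theta}+o(1)\Big)\lambda\Big].
\end{equation*}
Fix $\eta\in(2/(3\theta),1)$, and take the register with
\begin{equation*}
\ell=10\lceil e^{\eta\lambda}\rceil,\qquad \kappa=1,\qquad \alpha=\frac1{\lambda-1},\qquad \mu=\frac\lambda2,\qquad k_c=\frac{2\Delta}{\lambda\ell}.
\end{equation*}
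Then $\ell\delta^2\to\infty$ and $k_c\to0$.

\textbf{Step 2: the register acts as a delayed relay.} We claim that, uniformly in $t$ and over inputs with values in $U$,
\begin{equation}\label{eq:relay}
\frac{\hat y(t)}{\lambda}\longrightarrow
\begin{cases}
0&\text{if }u\le\lambda(1-\delta)\text{ on }[t-1.1\ell,\,t-0.8\ell],\\
1&\text{if }u\ge\lambda(1+\delta)\text{ on }[t-1.1\ell,\,t-0.8\ell].
\end{cases}
\end{equation}
Let $r_0=t-2\ell$. The probability that $N$ vanishes on $[r_0,t]$ is at most
\begin{equation*}
\Prob(N(r_0)=0)+\int_{r_0}^t\Prob(N(r)=1)\dd r\le C\ell\lambda e^{-(1-o(1))\lambda}\to0.
\end{equation*}

Put $H(r)=\int_{r_0}^r(N-u)$. Then $N(r)=N(r_0)-H(r)+M(r)$, where $M$ is a martingale with variance $O(\lambda\ell)$. Thus $\dot H=-H+N(r_0)+M-u$. By Doob's inequality, $\sup_{[r_0,t]}|H|=O(\lambda+\sqrt{\lambda\ell})$ in probability. The compensated tick counts are martingales with variance $O(\ell)$. Consequently, simultaneously for all intervals $E\subset[r_0,t]$, the numbers of ticks of types $0$ and $1$ in $E$ are
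\begin{equation*}
|E|+O(\sqrt\ell)\qquad\text{and}\qquad |E|+\alpha\int_E(u-\lambda)+O(\sqrt\ell)
\end{equation*}
in probability.

The integral term is $o(\ell)$. So, with probability tending to one, the oldest $\ell/10$ bits of $q_t$ are the ticks of an interval
\begin{equation*}
E=[t-\ell+o(\ell),\ t-0.95\ell+o(\ell)].
\end{equation*}
On this interval, the integral term is at most $-\delta\ell/30$ in the first case of \eqref{eq:relay}, and at least $\delta\ell/30$ in the second. As $\delta\ell/\sqrt\ell\to\infty$, it decides the majority. Since $N(t)/\lambda\to1$ in $L^1$, the claim follows.

\textbf{Step 3: permanent oscillation.} Take $z_1$ large and then, using Lemma~\ref{lem:ideal}, $B$ large. We may then assume that $k_c<k^*$, that $0\le y/\lambda\le1.05$ for all inputs with values in $U$, and that $y/\lambda\le0.05$ and $y/\lambda\ge0.95$ in the two cases of \eqref{eq:relay}.

Set $J(s)=(k_cI(\ell s)-z_0)/\Delta$, so that $J'=1-2y/\lambda$. Start from $J(0)=-0.05$ and $p_0=\pi_{\lambda(1-\delta)}$. This amounts to setting $J=-0.05$ for $s<0$. As long as $|J|\le2$, we have $|J'|\le1.1$ and
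\begin{equation}\label{eq:rule}
\pm J\ge0.05\ \text{ on }[s-1.1,\,s-0.8]\quad\Longrightarrow\quad \pm J'(s)\le-0.9.
\end{equation}

Suppose that $J(s_0)=-0.05$ and $J\le-0.05$ on $[s_0-1.1,s_0]$, as is the case for $s_0=0$. Then $J'\ge0.9$ on $[s_0,s_0+0.8]$. So $J$ reaches $0.05$ at a time $s_1\le s_0+0.12$, and $J(s_0+0.8)\ge0.67$. The bound on $|J'|$ now gives $0.05<J\le1.26$ on $(s_1,s_1+1.1]$. After that, \eqref{eq:rule} gives $J'\le-0.9$ until $J$ returns to $0.05$.

At that time, the hypothesis made at $s_0$ holds with the signs reversed. By induction, $|J|\le1.26$ forever, and each of $J'\ge0.9$ and $J'\le-0.9$ occurs at arbitrarily large times. Since $y=\mu(1-J')$, this proves (a).

\paragraph{Proof of (b).}
\textbf{Step 1: parameters.} Here $\theta>1$. Fix $\eta\in(1/\theta,1)$ and a small amplitude $\varrho>0$. The constants below do not depend on $\varrho$. Let $\lambda_1=\varphi(z_1)$. By \eqref{eq:z1}, $\varphi'(z_1)\ge e^{-\lambda_1/\theta}$.

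Regard $-\log\varphi'$ as a nondecreasing function of the value of $\varphi$. For large $z_1$, it increases by at most $\lambda_1$ over $[\eta\lambda_1,\lambda_1]$. It therefore increases by at most $C\varrho$ over some subinterval of length $8\varrho$. Let $\lambda=\varphi(z_0)$ be the midpoint of this subinterval, and let $\Delta=1/\varphi'(z_0)$. Then
\begin{equation}\label{eq:lin}
\varphi(z_0+\Delta J)=\lambda+J+O(\varrho^2)\qquad\text{for }|J|\le2\varrho,
\end{equation}
and the left side is $2$-Lipschitz in $J$. Moreover $\Delta e^{-\lambda}\le e^{(1/\theta-\eta)\lambda_1}\to0$. We take the timer with $\kappa=\lambda e^{-\lambda}$.

\textbf{Step 2: the response of the timer.} Let $u(t)=\lambda+v(\kappa t)$, where $v$ ranges over a uniformly equicontinuous family of functions on $\R$ with $|v|\le1$. We claim that, uniformly in $v$ and $s$,
\begin{equation}\label{eq:timer}
\frac{\hat y(s/\kappa)}{\lambda}\longrightarrow\int_0^\infty\frac{a^2}2e^{-a}\exp\Big(-\int_{s-a}^se^{-v}\Big)\dd a.
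\end{equation}

The jumps of $N$ from $0$ to $1$ have intensity $u(t)\Prob(N(t)=0)=\kappa e^{-v(\kappa t)}(1+o(1))$. Given such a jump at time $t-x$, their intensity at time $t$ is
\begin{equation*}
u(t)(1-e^{-x})\exp\Big(-\int_{t-x}^te^{-(t-r)}u(r)\dd r\Big).
\end{equation*}
For $x\ge\lambda$, this equals the unconditional intensity up to a factor $1+o(1)$. For $x\le\lambda$, it is at most $C\lambda(1-e^{-x})\exp(-\lambda(1-e^{-x}))$, whose integral over $[0,\lambda]$ tends to zero.

By the Markov property, the joint intensities are products of these conditional intensities. The factorial moments of the number of jumps in $[(s-a)/\kappa,s/\kappa]$ are therefore, up to $o(1)$, those of a Poisson law with mean $\int_{s-a}^se^{-v}$. By the method of moments, the probability of no jump is $\exp(-\int_{s-a}^se^{-v})+o(1)$.

Now $q_t=3$ exactly when no such jump has occurred since the third most recent tick. The age of that tick, multiplied by $\kappa$, has density $a^2e^{-a}/2$ and is independent of $N$. Since $N(t)/\lambda\to1$ in $L^1$, \eqref{eq:timer} follows.

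For small $v$, the right side of \eqref{eq:timer} equals $1/8+\mathcal{G}v+O(\|v\|_\infty^2)$, where $\mathcal{G}$ is the stable linear filter with transfer function
\begin{equation*}
G(\zeta)=\frac1\zeta\Big(\frac18-\frac1{(2+\zeta)^3}\Big).
\end{equation*}

\textbf{Step 3: a periodic solution.} Write $k_c=k\Delta e^{-\lambda}$ and $J(s)=(k_cI(s/\kappa)-z_0)/\Delta$. The controller equation becomes $J'=k(\mu-y)/\lambda$. Define $\chi(k,\omega)=i\omega+kG(i\omega)$, so that
\begin{equation*}
i\omega\,\chi(k,\omega)=-\omega^2+k\big(1/8-(2+i\omega)^{-3}\big).
\end{equation*}
For $\omega>0$, the imaginary part of $(2+i\omega)^{-3}$ vanishes only at $\omega_0=2\sqrt3$. This zero is simple, and $(2+i\omega_0)^{-3}=-1/64$. Thus $\chi$ vanishes at $(k_0,\omega_0)$, where $k_0=256/3$, and it is a local diffeomorphism from $\R^2$ to $\mathbb{C}$ there. Choose a small closed disc $\mathcal{D}$ centred at this point, on which $\chi$ is invertible and $|\chi(k,n\omega)|\ge c|n|$ for all integers $|n|\ge2$.

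Let $\mathcal{K}$ be the set of real $2\pi$-periodic functions $\psi=\sum_{|n|\ge2}\psi_ne^{in\vartheta}$ with $\sum n^2|\psi_n|^2\le1/2$. It is convex and compact in the uniform norm, and its elements satisfy $|\psi|\le1$. For $(k,\omega,\psi)\in\mathcal{D}\times\mathcal{K}$, set
\begin{equation*}
J(s)=\varrho\big(\cos\omega s+\psi(\omega s)\big),\qquad u(t)=\varphi\big(z_0+\Delta J(\kappa t)\big).
\end{equation*}
Let $y$ be the periodic response of the timer to this input, and let $\mu>0$ be its time average.

Given $\varrho$, take $z_1$ large and then $B$ large. By \eqref{eq:lin}, Step 2 and Lemma~\ref{lem:ideal},
\begin{equation*}
y(s/\kappa)/\lambda=1/8+(\mathcal{G}J)(s)+R(\omega s),\qquad \|R\|_\infty\le C\varrho^2,
\end{equation*}
where $R$ is $2\pi$-periodic and depends continuously on $(\omega,\psi)$. Let $R_n$ be its Fourier coefficients. By the choice of $\mu$, the controller equation is equivalent to
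\begin{equation*}
(k,\omega)=\chi^{-1}\Big(-\frac{2kR_1}{\varrho}\Big),\qquad \psi_n=-\frac{kR_n}{\varrho\,\chi(k,n\omega)}\quad(|n|\ge2).
\end{equation*}

Since $\sum|R_n|^2\le C^2\varrho^4$, the right sides define a continuous map of $\mathcal{D}\times\mathcal{K}$ into itself when $\varrho$ is small. By Schauder's theorem, this map has a fixed point. The fixed point gives a periodic solution of the exact closed loop. The first harmonic of $J$ is nonzero, so $y$ is not constant. Finally, $k_c=k\Delta e^{-\lambda}<k^*$ for large $z_1$. This proves (b).\qed

\end{document}
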